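\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newtheorem{remark}{Remark}
\def\ESC{\mathcal{ESC}}
\def\OPT{\mathcal{ESC}_{opt}}
\def\EE{\mathbb{E}}
\def\erre{\mathbb{R}}
\def\RR{\mathcal{R}}

\title{Tight Bounds for the Facility Location Problem\\ with Aleatory Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Facility Location Problem with Aleatory Agents, one facility on the line serves $n_r$ strategic agents and $n_u$ further agents drawn from an unknown distribution $\mu$. The designer may query $k$ quantiles of $\mu$ before the reports arrive. A mechanism is judged by its strong approximation ratio (SAR), the worst case over both the reports and $\mu$. Auricchio and Zhang, who introduced the problem, left the optimal SAR open for $1<k<n_u$ and, in part, for the median query.

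We determine the optimal SAR of truthful mechanisms exactly, for all $n_r$, $n_u$ and every fixed set of queried levels, in both the deterministic and the randomized case. With the median alone, the deterministic guarantee improves from $3$ to $2$.

We then optimize the queries. Let $n=n_r+n_u$, fix $\lambda=n_r/n$, and let $k\to\infty$ with $k=o(n)$. Levels chosen in advance give $1+\Theta(1/k)$, and we find the leading constants. If each level may depend on the earlier answers, but still not on the reports, the optimal deterministic SAR is $1+(\gamma^2+o(1))/k^2$, where $\gamma=2\arcsin\sqrt{\min\{1,n_r/n_u\}}$. For $\lambda\ge\frac12$ the constant is $\pi^2$. A truthful mechanism with three rounds of queries attains this bound, and randomization cannot improve its order.
\end{abstract}

\noindent\textbf{Keywords.} Facility Location, Truthful Mechanisms, Quantile Queries, Approximation Ratio

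\section{Introduction}

The Facility Location Problem is a standard testing ground for mechanism design without money \cite{PT}. Agents report positions on a line, and a mechanism must place a facility so that nobody gains by lying. If every user reports, the median is truthful and minimizes the total distance.

A clinic or a shop, however, also serves people who were never consulted. Auricchio and Zhang \cite{AZ} model this with the Facility Location Problem with Aleatory Agents (FLPAA). Of the $n$ users, $n_r$ report a position and $n_u$ are drawn from a distribution $\mu$. The designer learns only $k$ quantiles of $\mu$ and must ask for them before seeing the reports. The resulting loss is measured by the strong approximation ratio (SAR).

Their main result is the SAR of the Phantom Quantile Mechanisms (PQM), which return the median of the reports and of copies of the queried quantiles. Let $\lambda=n_r/n$ and $\bar\lambda=\min\{\lambda,1-\lambda\}$. For $1\ll k\ll n$, the best PQM has SAR about $1+2\bar\lambda/k$. For $1<k<n_u$, their lower bound covers only equally spaced levels and does not match; they pose its improvement as an open problem.

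\paragraph*{Our Contribution and Technique Overview.}
We close this gap, and we show that $k$ queries can achieve a quadratically smaller loss if they are asked in sequence. Throughout, the \emph{asymptotic regime} means that $\lambda\in(0,1)$ is fixed, $k\to\infty$, and $n/k\to\infty$.

\begin{enumerate}
\item In the \emph{fixed quantile case}, we find the optimal SAR of deterministic truthful mechanisms for all $n_r,n_u$ and all queried levels (Theorem~\ref{thm:det}). Our mechanism places phantoms \emph{between} consecutive quantiles, at positions given by the Perron eigenvector of a $2\times2$ matrix. We also find the best levels (Theorem~\ref{thm:levels}).

\item In the \emph{randomized case}, the exact optimum for fixed levels comes from replacing the Perron eigenvalue of that matrix by its trace (Theorem~\ref{thm:rand}). In the asymptotic regime, drawing the levels at random gains a further factor of four (Theorem~\ref{thm:shift}).

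\item In the \emph{sequential quantile case}, a level may depend on the earlier answers. This protocol is wider than the one used in \cite{AZ}, but keeps its requirement that all queries precede the reports. In the asymptotic regime the loss drops to order $k^{-2}$, and we find the sharp deterministic constant (Theorems~\ref{thm:sequp} and~\ref{thm:seqlow}). The upper bound associates a planar convex body with the answers and bounds the number of queries by the Blaschke--Santal\'o inequality.
\end{enumerate}

Table~\ref{tab} collects the asymptotic results.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
Levels & Truthful mechanism & Best $\mathrm{SAR}-1$ & At $\lambda=\frac12$\\
\midrule
fixed & PQM \cite{AZ} & $2\bar\lambda/k$ & $1/k$\\
\midrule
fixed & deterministic & $C(\lambda)/k$ & $0.723/k$\\
fixed & randomized & $\bar\lambda/k$ & $0.5/k$\\
random & randomized & $\bar\lambda/(4k)$ & $0.125/k$\\
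sequential & deterministic & $\gamma^2/k^2$ & $\pi^2/k^2$\\
sequential & randomized & $\Theta(1/k^2)$ & $\Theta(1/k^2)$\\
\bottomrule
\end{tabular}
\caption{Leading terms in the asymptotic regime. Each of the last five rows is both an upper and a lower bound. The constants $C(\lambda)<2\bar\lambda$ and $\gamma$ are defined in \eqref{eq:C} and \eqref{eq:gamma}.}
\label{tab}
\end{table}

\paragraph*{Related Works.}
The closest work is \cite{AZ}, and we know of no later improvement of its bounds. From it we take the model, the relevant quantile levels, and the use of two-point instances in which agents are moved onto the output. Phantom mechanisms are due to Moulin \cite{Moulin}, and randomized versions are studied in \cite{EPS,ALSW}. Other forms of missing information include strategic samples from a population \cite{CPS}, agents who know their position only up to an interval \cite{ML}, and absent voters in metric distortion \cite{AFP}.

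The rate $k^{-2}$ has relatives outside mechanism design. Huang et al.\ \cite{HHHW} construct coresets of size $\tilde O(\varepsilon^{-1/2})$ for the $1$-median on the line, given the whole data set. Like them, we bound the error of a bucket by its mass times its length. Our constant $\gamma$ is a centro-affine arc length. This invariant governs the approximation of convex bodies in the Banach--Mazur distance \cite{Gruber}, and bounding it through the Blaschke--Santal\'o inequality is a known technique \cite{Lutwak}. The convex body we use is a centred form of the lift zonoid \cite{KM}.

\section{Setting Statement}

Let $n_r,n_u\ge1$, with $n=n_r+n_u$ of either parity. For reports $\vec x\in\erre^{n_r}$, the ex-ante social cost of a location $y$ is
\[
\ESC(y)=\sum_{l=1}^{n_r}|x_l-y|+n_u\,\EE_{X\sim\mu}|X-y|,
\]
and $\OPT$ is its minimum. Let $F$ be the c.d.f.\ of $\mu$. A query at \emph{level} $q\in(0,1)$ returns $Q(q)=\inf\{t:F(t)\ge q\}$.

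\paragraph*{Basic Assumptions.}
The measure $\mu$ has a finite first moment. Our upper bounds hold for all such measures. Our lower bounds remain valid if $\mu$ must be absolutely continuous, as in \cite{AZ}; see Appendix~\ref{app:tools}.

The queried levels never depend on $\vec x$. They are \emph{fixed} if they depend only on $n_r,n_u,k$. They are \emph{random} if they are all drawn at random before any answer is seen. They are \emph{sequential} if each may depend on the earlier answers and, for a randomized mechanism, on its coins.

\subsection{The Optimal Cost and the Relevant Levels}

Let $J(t)=\#\{l:x_l\le t\}$ and $G=J+n_uF$. By Fubini's theorem,
\begin{equation}\label{eq:cost}
\ESC(y)=\int_{-\infty}^yG+\int_y^\infty(n-G).
\end{equation}
Since $G$ is nondecreasing, the optimal locations are the points at which it crosses $n/2$. Hence
\begin{equation}\label{eq:excess}
\OPT=\int_\erre\min\{G,n-G\},\qquad
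\ESC(y)-\OPT=\int_y^\infty(n-2G)_++\int_{-\infty}^y(2G-n)_+ .
\end{equation}
We call the second quantity the \emph{excess} of $y$.

If $J(t)=j$, then $G(t)-\frac n2=n_u(F(t)-\tau_j)$, where
\[
\tau_j=\frac{n-2j}{2n_u},\qquad j=0,\dots,n_r.
\]
The \emph{relevant levels} form the set $\RR=\{\tau_j\}_j\cap(0,1)$. We put
\[
m=|\RR|,\qquad w=\min\{n_r,n_u\},\qquad \kappa=\frac w{n_u},\qquad I=\Big[\frac{1-\kappa}2,\frac{1+\kappa}2\Big].
\]
Note that $I=[\tau_{n_r},\tau_0]\cap[0,1]$. Thus $\RR\subset I$, $|m-w|\le1$, and every point of $I$ is within $\frac1{2n_u}$ of some $\tau_j$.

\subsection{Truthful Mechanisms and Their Phantoms}

A deterministic mechanism is \emph{truthful} if, whatever $\mu$ and the other reports are, no reporting agent can bring the facility closer by lying. The SAR of a mechanism with output $y$ is the least $r$ such that $\EE[\ESC(y)]\le r\,\OPT$ for all $\vec x$ and $\mu$. Our randomized mechanisms are \emph{universally truthful}, that is, truthful for every outcome of their coins. Our lower bounds for randomized mechanisms assume no form of truthfulness.

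Take phantoms $p_0,\dots,p_{n_r}\in[-\infty,\infty]$ that do not depend on $\vec x$, with $p_0>-\infty$ and $p_{n_r}<\infty$. Let $x_{(j)}$ be the $j$-th smallest report and let $x_{(0)}=-\infty$. The associated \emph{phantom mechanism} returns
\begin{equation}\label{eq:phantom}
y=\min_{0\le j\le n_r}\max\{x_{(j)},p_j\}.
\end{equation}
As a function of a single report, $y$ is the projection onto an interval. The mechanism is therefore truthful \cite{Moulin}.

Let $q_1<\dots<q_k$ be the queried levels and let $f_i=Q(q_i)$. Set $q_0=0$, $q_{k+1}=1$, $f_0=-\infty$ and $f_{k+1}=\infty$. An index $j$ is \emph{unresolved} if $\tau_j$ lies in some \emph{gap} $(q_i,q_{i+1})$, $0\le i\le k$. The phantoms are \emph{consistent} if
\begin{itemize}
\item $p_j=-\infty$ when $\tau_j\le0$, $p_j=\infty$ when $\tau_j\ge1$, and $p_j=f_i$ when $\tau_j=q_i$;
\item $p_j\in[f_i,f_{i+1}]$ when $q_i<\tau_j<q_{i+1}$.
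\end{itemize}

For an unresolved $j$, the letter $i$ always denotes its gap, and we write
\begin{gather*}
a=n_uq_i,\qquad b=n_u(1-q_{i+1}),\qquad g=n_u(q_{i+1}-q_i),\qquad A=a+j,\qquad B=b+n_r-j,\\
u=n-2A=2n_u(\tau_j-q_i),\qquad v=n-2B=2n_u(q_{i+1}-\tau_j).
\end{gather*}
Then $u,v>0$, $u+v=2g$ and $A+B=n-g>0$. At a point of $(f_i,f_{i+1})$ with $j$ reports on its left, $A$ is the mass known to lie on the left and $B$ is the mass known to lie on the right.

\section{Optimal Mechanisms for Different Ways of Querying}

We treat the protocols in increasing order of power. Complete proofs are in Appendix~\ref{app}.

\subsection{Fixed Quantile Case}

For an unresolved $j$, consider the largest eigenvalue and the trace of the matrix $\left(\begin{smallmatrix}A/u&a/u\\ b/v&B/v\end{smallmatrix}\right)$:
\[
\zeta_j=\frac{Av+Bu+\sqrt{(Av-Bu)^2+4abuv}}{2uv},\qquad \xi_j=\frac Au+\frac Bv .
\]
We have $\zeta_j\ge\max\{A/u,B/v\}$, with equality if $ab=0$. If $ab>0$, the positive eigenvector $(1,\omega_j)$ satisfies
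\begin{equation}\label{eq:perron}
\frac{A+a\omega_j}{u}=\frac{B+b/\omega_j}{v}=\zeta_j .
\end{equation}
Below, $\max_j$ ranges over the unresolved indices and equals $0$ if there are none.

\begin{mechanism}
The Interpolated Phantom Mechanism (IPM) uses the following consistent phantoms. Let $j$ be unresolved. If $ab>0$, then $p_j=(f_i+\omega_jf_{i+1})/(1+\omega_j)$. If $ab=0$, then $p_j=f_i$ when $A/u\ge B/v$, and $p_j=f_{i+1}$ otherwise.
\end{mechanism}

\begin{theorem}\label{thm:det}
For all $n_r,n_u\ge1$, $k\ge0$ and fixed levels $\vec q$, the IPM is truthful and has SAR
\[
1+\max_j\frac1{\zeta_j}.
\]
No deterministic truthful mechanism querying $\vec q$ has a smaller SAR.
\end{theorem}

\begin{proof}[Sketch of the Proof]
Suppose that $p_j$ divides $[f_i,f_{i+1}]$ in the proportion $\omega:1$. The worst relative excess is $u/(A+a\omega)$ if the optimum lies to the right, and $v/(B+b/\omega)$ if it lies to the left. The IPM balances the two. On a two-point instance, every deterministic truthful mechanism faces the same trade-off.
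\end{proof}

For $k=0$ this recovers the tight bound of \cite{AZ}. For the median query, the SAR of the PQM of \cite{AZ} tends to $3$ at $\lambda=\frac12$. The next corollary gives $\frac53$ there, and shows that the asymptotic lower bound of \cite[Theorem 8]{AZ} is tight for every $\lambda$.

\begin{corollary}\label{cor:median}
If only the median is queried, the IPM has SAR at most
\[
\min\Big\{\frac{1+\lambda}{1-\lambda},\ \frac{3-\lambda}{1+\lambda}\Big\}\le2 .
\]
Its SAR tends to this minimum as $n\to\infty$ with $\lambda$ fixed.
\end{corollary}

We now choose the levels. For $\rho>0$ and $s\in[0,n_u]$, let $c_j=n-(2+\rho)(s+j)$ and
\[
\Phi_\rho(s)=n_u-\max\Big(\{0\}\cup\Big\{\frac{c_j\,(n-(2+\rho)(n_r-j))}{\rho^2s+(2+\rho)c_j}:\ 0\le j\le n_r,\ c_j>0\Big\}\Big).
\]

\begin{theorem}\label{thm:levels}
Let $s_0=0$ and $s_{i+1}=\Phi_\rho(s_i)$. A deterministic truthful mechanism with at most $k$ fixed levels and SAR at most $1+\rho$ exists if and only if $s_{k+1}=n_u$. In that case it suffices to query the levels $s_i/n_u$ that lie in $(0,1)$. In the asymptotic regime, the optimal SAR of such mechanisms is $1+(C(\lambda)+o(1))/k$, where
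\begin{equation}\label{eq:C}
C(\lambda)=\int_I\varphi(q)\,dq,\qquad \varphi(q)=\frac{2(1-\lambda)}{1+2(1-\lambda)\sqrt{q(1-q)}} .
\end{equation}
\end{theorem}

For instance, $C(\frac12)=\pi-\frac{4\pi}{3\sqrt3}\approx0.723$. The constant is attained by levels with density proportional to $\varphi$.

\begin{remark}
The lower bound of \cite[Theorem 11]{AZ} cannot hold in the full generality in which it is printed. It exceeds $1$ for $k=n_u$, and for large odd $k$ it exceeds the upper bound of the same paper. We do not use it. Theorem~\ref{thm:det} gives the correct value in all cases.
\end{remark}

\subsection{Randomized Case}

Instead of interpolating between two quantiles, a phantom can choose one of them at random.

\begin{mechanism}
The Random Phantom Mechanism (RPM) draws one $U$ uniformly from $(0,1)$ and uses consistent phantoms. For unresolved $j$, let $P_j=A/(u\,\xi_j)$. Then $p_j=f_i$ if $U\le P_j$, and $p_j=f_{i+1}$ otherwise.
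\end{mechanism}

\begin{theorem}\label{thm:rand}
For all $n_r,n_u\ge1$, $k\ge0$ and fixed levels $\vec q$, the RPM is universally truthful and has SAR $1+\max_j1/\xi_j$. No randomized mechanism querying $\vec q$, truthful or not, has a smaller SAR.
\end{theorem}

Thus, for fixed levels, truthfulness costs nothing once randomization is allowed.

\begin{theorem}\label{thm:shift}
In the asymptotic regime, the optimal SAR of randomized mechanisms is $1+(\bar\lambda+o(1))/k$ with $k$ fixed levels, and $1+(\bar\lambda+o(1))/(4k)$ with $k$ random levels. Universally truthful mechanisms attain both bounds.
\end{theorem}

\begin{proof}[Sketch of the Proof]
The first claim follows from Theorem~\ref{thm:rand}. For the second, we round each $\tau_j$ to a randomly shifted grid. Conversely, any $k$ random levels miss a window of length $\kappa/(2k)$ around some $\tau_j$ with probability at least $\frac12-o(1)$.
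\end{proof}

\subsection{Sequential Quantile Case}

By Theorem~\ref{thm:shift}, levels chosen in advance cannot beat the order $1/k$. The hard measures hide a large jump of $Q$ inside one gap. A sequential mechanism can detect such gaps and refine them. Let
\begin{equation}\label{eq:gamma}
\gamma(x)=2\arcsin\sqrt x,\qquad \gamma=\gamma(\kappa).
\end{equation}

\begin{mechanism}
For $k\ge5$, let $N=\lceil\sqrt k\rceil$, $\kappa'=\min\{\kappa,1-k^{-3}\}$ and $\varepsilon=\gamma^2/(k-N-1)^2$. The Three-Round Mechanism (TRM) proceeds as follows.
\begin{enumerate}
\item Query the levels $\frac{1-\kappa'}2=\sigma_0<\dots<\sigma_N=\frac{1+\kappa'}2$ for which the numbers $\ln\frac{\sigma_l}{1-\sigma_l}$ are equally spaced. Let $t_l=Q(\sigma_l)$. If $t_0=t_N$, stop querying and run the IPM.

Otherwise, let $\nu$ be the measure whose quantile function interpolates the points $(\sigma_l,t_l)$ linearly and is constant on $(0,\sigma_0]$ and on $[\sigma_N,1)$. Put
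\[
V(t)=\EE_{X\sim\nu}|X-t|,\qquad \psi(t)=\int_{t_0}^t\frac{ds}{V(s)} .
\]
The \emph{weight} of $[q,q']\subset[\sigma_0,\sigma_N]$ is $(q'-q)\big(\psi(Q(q'))-\psi(Q(q))\big)/(2\varepsilon)$.

\item Cut each $[\sigma_{l-1},\sigma_l]$ of weight $T_l>0$ into $\lceil\sqrt{T_l}\,\rceil$ equal parts. Query the new endpoints.

\item Cut each resulting part of weight $T>0$ into $\lceil T\rceil$ equal parts. Query the new endpoints.
\end{enumerate}
The output is \eqref{eq:phantom} with consistent phantoms. In the two outer gaps, the phantoms are those of the IPM. In every other gap, $p_j$ is defined by
\[
\psi(p_j)=\frac{v\,\psi(f_i)+u\,\psi(f_{i+1})}{u+v}.
\]
\end{mechanism}

\begin{theorem}\label{thm:sequp}
The TRM is deterministic and truthful, makes at most $k$ queries, and has SAR at most
\[
1+(1+o(1))\frac{\gamma^2}{k^2}.
\]
Here $o(1)$ tends to $0$ as $k\to\infty$, uniformly in $n_r$ and $n_u$.
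\end{theorem}

\begin{proof}[Sketch of the Proof]
After the third round, every inner gap has weight at most $1$. This bounds the logarithm of the ratio by about $\varepsilon$. The last two rounds use at most $2\sum_l\sqrt{T_l}$ queries. To bound this sum, we extend the graph of $V$ by two hyperbolic arcs. The result describes a norm on the plane, to which the Blaschke--Santal\'o inequality applies.
\end{proof}

Neither additional rounds nor giving up truthfulness improves the deterministic constant.

\begin{theorem}\label{thm:seqlow}
In the asymptotic regime, every deterministic mechanism with $k$ sequential queries, truthful or not, has SAR at least $1+(\gamma^2-o(1))/k^2$.
\end{theorem}

\begin{proof}[Sketch of the Proof]
An adversary keeps $\mu$ close to the measure that is extremal in the proof of Theorem~\ref{thm:sequp}. On a finer scale, it answers so that some gap retains a weight of about $1$. The reports then make that gap decisive.
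\end{proof}

Finally, we determine the order of the loss for randomized mechanisms, with $\lambda$ allowed to vary.

\begin{theorem}\label{thm:order}
For all $n_r,n_u$ and $1\le k\le m/2$, the optimal SAR with $k$ sequential queries is
\[
1+\Theta\Big(\frac{\bar\lambda}{k+(1-\lambda)k^2}\Big),
\]
with absolute implied constants. A deterministic truthful mechanism attains the upper bound. The lower bound holds for all randomized mechanisms, truthful or not.
\end{theorem}

Some restriction on $k$ is needed, since querying all $m$ relevant levels gives SAR $1$.

\section{Conclusion and Future Works}

We found the exact optimal SAR of deterministic and randomized truthful mechanisms for the one-facility FLPAA with any fixed levels. We also showed that, in the asymptotic regime, sequential queries reduce the loss from order $1/k$ to order $1/k^2$, and we identified the sharp deterministic constant. The sharp constant for randomized sequential mechanisms remains open. So does the question of whether two rounds suffice to reach $\gamma^2$. We have not treated the two-facility model of \cite{AZ}.

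\appendix
\section{Deferred Proofs}\label{app}

\subsection{Common Tools}\label{app:tools}

We repeatedly use that $F\le q_i$ on $(-\infty,f_i)$ and $F\ge q_i$ on $[f_i,\infty)$.

\begin{lemma}\label{lem:local}
Suppose that the phantoms are consistent and that the output $y$ is not optimal. Let $z$ be the optimal location closest to $y$. Then one of the following holds for some unresolved $j$:
\begin{itemize}
\item[(R)] $f_i\le p_j\le y<z\le f_{i+1}$, and $G\ge A$ on $(y,z)$;
\item[(L)] $f_i\le z<y\le p_j\le f_{i+1}$, and $n-G\ge B$ on $(z,y)$.
\end{itemize}
If this $p_j$ is the phantom of the IPM, then the excess of $y$ is at most $\OPT/\zeta_j$.
\end{lemma}

\begin{proof}
Let $y<z$, so that $G<n/2$ on $(y,z)$. Take $j$ attaining the minimum in \eqref{eq:phantom}. Then $p_j\le y$, and on $(y,z)$ we have $J\ge j$, hence $F<\tau_j$. This gives $\tau_j>0$, while $p_j<\infty$ gives $\tau_j<1$. Choose $i$ with $q_i\le\tau_j<q_{i+1}$. By consistency $f_i\le p_j\le y$, so $q_i\le F<\tau_j<q_{i+1}$ on $(y,z)$. Thus $j$ is unresolved, $z\le f_{i+1}$, and $G\ge A$ on $(y,z)$.

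Let $z<y$, so that $G>n/2$ on $(z,y)$. Take $j=\#\{l:x_l<y\}$. Since $x_{(j)}<y$, we have $p_j\ge y$. On $(z,y)$ we have $J\le j$, hence $F>\tau_j$. As before $0<\tau_j<1$. Choose $i$ with $q_i<\tau_j\le q_{i+1}$. Then $y\le p_j\le f_{i+1}$, so $q_i<\tau_j<F\le q_{i+1}$ on $(z,y)$. This proves (L).

For the last claim, let $d=|y-z|$. In case (R), the excess is at most $ud$. If $ab>0$, then
\[
y-f_i\ge p_j-f_i=\omega_j(f_{i+1}-p_j)\ge\omega_jd .
\]
Since $G\ge a$ on $(f_i,y)$, equations \eqref{eq:cost} and \eqref{eq:perron} give $\ESC(z)\ge(a\omega_j+A)d=\zeta_jud$. If $ab=0$, then $p_j<f_{i+1}$ forces $\zeta_j=A/u$, and $\ESC(z)\ge Ad=\zeta_jud$.

In case (L), the excess is at most $vd$. If $ab>0$, then $f_{i+1}-y\ge d/\omega_j$, so $\ESC(z)\ge(B+b/\omega_j)d=\zeta_jvd$. If $ab=0$, then $p_j>f_i$ forces $\zeta_j=B/v$, and $\ESC(z)\ge Bd=\zeta_jvd$.
\end{proof}

The next lemma is immediate from \eqref{eq:excess}.

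\begin{lemma}\label{lem:pair}
Let $f<f'$, let $\alpha>0$, and let $\bar y$ be the projection of $y$ onto $[f,f']$. If $G=\frac{n-\alpha}2$ on $(f,f')$, the excess of $y$ is at least $\alpha(f'-\bar y)$. If $G=\frac{n+\alpha}2$ on $(f,f')$, it is at least $\alpha(\bar y-f)$. In particular, the excesses of the same $y$ on two such instances add up to at least $\alpha(f'-f)$.
\end{lemma}

We write $\mu_s$ for the measure with mass $s$ at $0$ and mass $1-s$ at $1$. Its quantile function is $\mathbf 1[q>s]$.

\paragraph*{Removing the atoms.}
Suppose that a mechanism has SAR at most $1+\rho$ over absolutely continuous measures. Given $\iota>0$ and any $\mu$, answer its queries with $Q(q)+\iota q$. This is the quantile function of a measure with density at most $1/\iota$. The costs under that measure and under $\mu$ differ by at most $n_u\iota$. We obtain a mechanism of the same kind, truthful if the original one is, such that for every $\mu$
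\begin{equation}\label{eq:smooth}
\EE[\ESC(y)]-\OPT\le\rho\,\OPT+(2+\rho)n_u\iota .
\end{equation}
We track the last term in the proof of Theorem~\ref{thm:det}. The other lower bounds end in estimates that are uniform over mechanisms. There the term disappears as $\iota\to0$ with $n$ and $k$ fixed, so we omit it.

\subsection{Fixed Quantile Case}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
If $j=0$ is unresolved with $i=0$, then $A=0$ and $p_0=f_1>-\infty$. If $j=n_r$ is unresolved with $i=k$, then $B=0$ and $p_{n_r}=f_k<\infty$. In all other cases, consistency gives $p_0>-\infty$ and $p_{n_r}<\infty$. So the IPM is a phantom mechanism, and Lemma~\ref{lem:local} gives the upper bound.

Now take a deterministic truthful mechanism satisfying \eqref{eq:smooth}, and an unresolved $j$. All measures $\mu_s$ with $q_i\le s<q_{i+1}$ give the same answers. Let $y$ be the output when $j$ agents report $0$ and the others report $1$. Let $\theta$ be the projection of $y$ onto $[0,1]$.

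Moving one agent to $y$ does not change the output, since otherwise that agent would gain by repeating its old report. By induction, the same holds for any set of agents.

Suppose that $\theta<1$. Move the $j$ agents from $0$ to $\theta$; either $\theta=y$ or nobody moves, so the output remains $y$. For $s=q_i$ we have $G=a$ on $(0,\theta)$ and $G=A$ on $(\theta,1)$. By \eqref{eq:excess},
\begin{equation}\label{eq:low1}
(1-\theta)u\le\rho\big((1-\theta)A+\theta a\big)+(2+\rho)n_u\iota .
\end{equation}
This also holds trivially for $\theta=1$. Symmetrically, if $\theta>0$, start from the original profile, move the other agents from $1$ to $\theta$, and let $s\uparrow q_{i+1}$. This gives
\begin{equation}\label{eq:low2}
\theta v\le\rho\big(\theta B+(1-\theta)b\big)+(2+\rho)n_u\iota ,
\end{equation}
which is trivial for $\theta=0$. Let $\iota\to0$. By compactness, some $\theta\in[0,1]$ satisfies both inequalities with $\iota=0$.

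If $\theta=0$, then $1\le\rho A/u\le\rho\zeta_j$. If $\theta=1$, then $1\le\rho B/v\le\rho\zeta_j$. Otherwise, with $\omega=\theta/(1-\theta)$,
\[
1\le\rho\min\Big\{\frac{A+a\omega}u,\frac{B+b/\omega}v\Big\}\le\rho\zeta_j .
\]
For $ab>0$, the last step holds because the two terms are monotone in $\omega$ in opposite directions and meet at $\omega_j$. For $ab=0$, it holds because one of the terms equals $A/u$ or $B/v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:median}]
In both gaps $ab=0$, so $1+1/\zeta_j=n/\max\{A,B\}-1$. By symmetry it suffices to treat $i=0$. There $A=j$, $B=\frac{n_u}2+n_r-j$ and $A+B=\frac{n+n_r}2$. Hence
\[
\max\{A,B\}\ge D:=\max\Big\{\frac{n_u}2,\frac{n+n_r}4\Big\},
\]
and $n/D-1$ is the stated minimum. That minimum is largest at $\lambda=\frac13$, where it equals $2$.

For $j=\min\{n_r,\lfloor\frac{n+n_r}4\rfloor\}$ we have $\max\{A,B\}\le D+1$. For large $n$ this is less than $n/2$, so this $j$ is unresolved. The convergence follows.
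\end{proof}

The next proof uses the estimates
\begin{equation}\label{eq:zeta}
\frac{2\min\{u,v\}}{n+2\sqrt{ab}}\le\frac1{\zeta_j}\le\frac{2g}{n-g+2\sqrt{ab}} .
\end{equation}
To obtain them, note that $\zeta_j=\inf_{\omega>0}\max\{(A+a\omega)/u,\ (B+b/\omega)/v\}$. The maximum is at least $(A+B+a\omega+b/\omega)/(u+v)$, which gives the right inequality. For the left one, use $A,B<n/2$ and, if $ab>0$, take $\omega=\sqrt{b/a}$.

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
\textbf{The recursion.} For unresolved $j$, the number $\zeta_j$ is the largest root of $(uz-A)(vz-B)=ab$. Hence $z\le\zeta_j$ if and only if $(uz-A)_+(vz-B)_+\le ab$. Taking $z=1/\rho$, we see that $1/\zeta_j\le\rho$ is equivalent to
\begin{equation}\label{eq:feas}
\big(n-(2+\rho)(a+j)\big)_+\,\big(n-(2+\rho)(b+n_r-j)\big)_+\le\rho^2ab .
\end{equation}
If $\tau_j$ is not in the gap described by $a$ and $b$, the left side vanishes. By Theorem~\ref{thm:det}, the levels $\vec q$ allow SAR at most $1+\rho$ exactly when \eqref{eq:feas} holds for all gaps and all $0\le j\le n_r$.

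Solving for $b\ge0$ shows that \eqref{eq:feas} holds for all $j$ exactly when $n_u-b\le\Phi_\rho(a)$. So the requirement is $n_uq_{i+1}\le\Phi_\rho(n_uq_i)$ for all $i$.

Condition \eqref{eq:feas} weakens as $a$ grows, so $\Phi_\rho$ is nondecreasing. It holds when $a+b=n_u$, so $a\le\Phi_\rho(a)\le n_u$. By induction, any $\vec q$ meeting the requirement has $n_uq_i\le s_i$ for all $i$, and thus $s_{k+1}=n_u$. Conversely, if $s_{k+1}=n_u$, the levels $s_i/n_u$ meet the requirement.

\textbf{Asymptotic upper bound.} Cut $I$ into $k-1$ intervals on which $\varphi$ has the same integral. Query those endpoints that lie in $(0,1)$. Every unresolved $\tau_j$ lies in one of these intervals. They have length $O(1/k)$, because $1-\lambda\le\varphi\le2(1-\lambda)$. By \eqref{eq:zeta} and uniform continuity,
\[
\frac1{\zeta_j}\le(1+o(1))\int_{q_i}^{q_{i+1}}\varphi=\frac{C(\lambda)+o(1)}k .
\]

\textbf{Asymptotic lower bound.} Given any $k$ levels, add the endpoints of $I$ if they lie in $(0,1)$. This cannot increase the optimal SAR. At most $k+1$ gaps lie in $I$, so one of them has $\int\varphi\ge C(\lambda)/(k+1)$. For this gap, $g\ge w/(2k+2)\to\infty$.

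Choose $\tau_j$ within $\frac1{2n_u}$ of its midpoint, so that $u,v\ge g-1$. On the gap we have $q(1-q)\ge q_i(1-q_{i+1})$. Hence \eqref{eq:zeta} gives
\[
\frac1{\zeta_j}\ge\Big(1-\frac1g\Big)\int_{q_i}^{q_{i+1}}\varphi\ge\frac{C(\lambda)-o(1)}k .\qedhere
\]
\end{proof}

\subsection{Randomized Case}

If $p_j$ is nonincreasing in $j$, then \eqref{eq:phantom} shows that $y\le t$ if and only if $p_{J(t)}\le t$. By \eqref{eq:excess}, the expected excess is then
\begin{equation}\label{eq:randexcess}
\int_\erre\Big((n-2G(t))_+\Pr[p_{J(t)}\le t]+(2G(t)-n)_+\Pr[p_{J(t)}>t]\Big)\,dt .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We have $P_j=0$ if $A=0$ and $P_j=1$ if $B=0$. So $p_0>-\infty$ and $p_{n_r}<\infty$, and the RPM is a phantom mechanism for every $U$. Within a gap, $P_j$ increases with $j$. Together with consistency, this makes $p_j$ nonincreasing in $j$.

Fix $t$ and let $j=J(t)$. Suppose that $G(t)<n/2$ and $\Pr[p_j\le t]>0$. Then $F(t)<\tau_j$. As in Lemma~\ref{lem:local}, it follows that $j$ is unresolved, $f_i\le t<f_{i+1}$ and $G(t)\ge A$. The integrand of \eqref{eq:randexcess} is therefore at most
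\[
uP_j=A/\xi_j\le G(t)/\xi_j .
\]
Suppose instead that $G(t)>n/2$ and $\Pr[p_j>t]>0$. Then $j$ is unresolved, $f_i\le t<f_{i+1}$ and $n-G(t)\ge B$. The integrand is at most $v(1-P_j)=B/\xi_j\le(n-G(t))/\xi_j$. In all other cases it vanishes. Integrating gives the upper bound.

Conversely, take a mechanism with SAR $1+\rho$ and an unresolved $j$. Let $j$ agents report $0$ and the others report $1$. The law of the output is the same for all $\mu_s$ with $q_i\le s<q_{i+1}$. Let $\theta$ be the mean of its projection onto $[0,1]$. Lemma~\ref{lem:pair}, applied with $s=q_i$ and with $s\uparrow q_{i+1}$, gives $(1-\theta)u\le\rho A$ and $\theta v\le\rho B$. Dividing by $u$ and $v$ and adding yields $1\le\rho\,\xi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
\textbf{Fixed levels.} Note that $w/n=\bar\lambda$ and $\xi_j=\frac n2(\frac1u+\frac1v)-1$. Hence
\[
\frac ng-1\le\xi_j\le\frac n{\min\{u,v\}}.
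\]
Cutting $I$ into $k-1$ equal intervals gives $g=w/(k-1)$, which proves the upper bound. Conversely, given $k$ levels, add the endpoints of $I$ as before. Some gap in $I$ has $g\ge w/(k+1)$, and it contains a $\tau_j$ with $u,v\ge g-1$. Theorem~\ref{thm:rand} gives the lower bound.

\textbf{Random levels, upper bound.} Let $\ell=\kappa/(k-1)$ and draw $U$ uniformly from $(0,1)$. For $\tau_j\in\RR$, let $\hat\tau_j$ be the point of the grid $\ell(U+\mathbb Z)$ in $[\tau_j-\frac\ell2,\tau_j+\frac\ell2)$. It is uniform on this interval. All these points lie in a half-open interval of length $\kappa+\ell=k\ell$, so at most $k$ of them are distinct. For $\tau_j\notin\RR$, let $\hat\tau_j=\tau_j$.

Put $p_j=Q(\hat\tau_j)$, where $Q=-\infty$ on $(-\infty,0]$ and $Q=\infty$ on $[1,\infty)$. These phantoms are nonincreasing in $j$. Since $\hat\tau_0>0$ and $\hat\tau_{n_r}<1$, they define a phantom mechanism.

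Fix $t$, let $j=J(t)$, and let $\delta=|F(t)-\tau_j|$, so that $|n-2G(t)|=2n_u\delta$. If $F(t)<\tau_j$, then $p_j\le t$ requires $\tau_j\in\RR$ and $\hat\tau_j\le\tau_j-\delta$. If $F(t)>\tau_j$, then $p_j>t$ requires $\tau_j\in\RR$ and $\hat\tau_j\ge\tau_j+\delta$. So the integrand of \eqref{eq:randexcess} is at most
\[
2n_u\delta\Big(\frac12-\frac\delta\ell\Big)_+\le\frac{n_u\ell}8 .
\]
It vanishes unless $\delta<\ell/2$, in which case $\min\{G,n-G\}\ge(n-n_u\ell)/2$. Hence
\[
\mathrm{SAR}-1\le\frac{n_u\ell}{4(n-n_u\ell)}=\frac{\bar\lambda+o(1)}{4k}.
\]

\textbf{Random levels, lower bound.} Let the SAR be $1+\rho$ and put $\delta=\kappa/(4k)$. Consider the windows $(\tau_j-\delta,\tau_j+\delta]$ with $\tau_j\in[\delta,1-\delta]$. There are $(1+o(1))w$ of them, and each level lies in at most $\frac w{2k}+1$. So for some $j$, all $k$ levels miss the window of $\tau_j$ with probability at least $\frac12-o(1)$.

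On that event, $\mu_{\tau_j-\delta}$ and $\mu_{\tau_j+\delta}$ give the same answers. Let $j$ agents report $0$ and the others report $1$. Both optimal costs are at most $n/2$. Summing the two guarantees and applying Lemma~\ref{lem:pair} gives $\rho n\ge(\frac12-o(1))\,2n_u\delta$. Thus $\rho\ge(\bar\lambda-o(1))/(4k)$.
\end{proof}

\subsection{Sequential Quantile Case: the Upper Bound}

We use two classical facts; see \cite[Sections 5.3 and 10.5]{Schneider}. Here $|\cdot|$ applied to a planar set denotes its area.
\begin{itemize}
\item[(F1)] Let $\chi$ be a finite measure and $x\mapsto e_x\in\erre^2$ an integrable map. The zonoid with support function $z\mapsto\int|\langle z,e_x\rangle|\,d\chi(x)$ has area $2\iint|\det(e_x,e_{x'})|\,d\chi(x)\,d\chi(x')$.
\item[(F2)] (Blaschke--Santal\'o.) An origin-symmetric planar convex body $Z$ and its polar $Z^\circ$ satisfy $|Z|\,|Z^\circ|\le\pi^2$.
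\end{itemize}

For $\kappa'\in(0,1)$, let $h(t)=\sqrt{1-\kappa'+\kappa't^2}$. Then $h(\pm1)=1$, $h'(\pm1)=\pm\kappa'$ and $h''=\kappa'(1-\kappa')h^{-3}$. Direct integration gives
\begin{equation}\label{eq:h}
\int_{-1}^1\sqrt{\frac{h''}h}=\int_{-1}^1\frac{\sqrt{\kappa'(1-\kappa')}}{h^2}=\gamma(\kappa'),\qquad
\int_1^\infty\frac{\sqrt{\kappa'(1-\kappa')}}{h^2}=\frac{\pi-\gamma(\kappa')}2 .
\end{equation}

\begin{lemma}\label{lem:santalo}
Let $\kappa'\in(0,1)$ and $t_-<t_+$. Let $\nu$ be a probability measure on $[t_-,t_+]$ with mass at least $\frac{1-\kappa'}2$ at each endpoint. Let $Q_\nu$ be its quantile function, let $V(t)=\int|x-t|\,d\nu(x)$, and put
\[
X=2\int_{(1-\kappa')/2}^{(1+\kappa')/2}V(Q_\nu(q))\,dq,\qquad Y=\int_{t_-}^{t_+}\frac{dt}{V(t)^2}.
\]
Then $\sqrt{XY}\le\gamma(\kappa')$.
\end{lemma}

\begin{proof}
\textbf{Step 1: extending $V$.} Let $V_\pm=V(t_\pm)>0$. Since $\nu$ is supported on $[t_-,t_+]$, we have $V_-+V_+=t_+-t_-$. Define $W=V$ on $[t_-,t_+]$, and
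\[
W(t)=V_+\,h\Big(1+\frac{t-t_+}{V_+}\Big)\quad(t\ge t_+),\qquad
W(t)=V_-\,h\Big(1+\frac{t_--t}{V_-}\Big)\quad(t\le t_-).
\]
On $(t_-,t_+)$, the right derivative of $V$ is $2F_\nu-1\in[-\kappa',\kappa']$. So $W$ is convex.

Let $\chi=W''/2$, as a measure. It has total mass $\sqrt{\kappa'}$ and a finite first moment. Its restriction to $[t_-,t_+]$ is $\nu$ with mass $\frac{1-\kappa'}2$ removed from each endpoint. Therefore $X=2\int_{[t_-,t_+]}W\,d\chi$.

The function $W(t)-\int|t-x|\,d\chi(x)$ has zero second derivative, so it is affine. Since $h(t)-\sqrt{\kappa'}\,t\to0$ as $t\to\infty$, its limits at $+\infty$ and $-\infty$ are
\[
\sqrt{\kappa'}\,(V_+-t_+)+\int x\,d\chi\qquad\text{and}\qquad\sqrt{\kappa'}\,(V_-+t_-)-\int x\,d\chi .
\]
These are finite and add up to zero. Hence $W(t)=\int|t-x|\,d\chi(x)$ for all $t$.

\textbf{Step 2: the convex body.} Let $Z$ be the zonoid in (F1) with $e_x=(-x,1)$. Then
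\[
|Z|=2\iint|x-x'|\,d\chi\,d\chi=2\int W\,d\chi>0.
\]
The support function of $Z$ takes the value $|r|W(t)$ at the point $(r,rt)$. Integrating in the coordinates $(r,t)$ gives
\[
|Z^\circ|=2\int_\erre\int_0^{1/W(t)}r\,dr\,dt=\int_\erre W^{-2}.
\]

\textbf{Step 3: removing the tails.} Split these integrals as $|Z|=X+X_-+X_+$ and $|Z^\circ|=Y+Y_-+Y_+$, where the extra terms come from the two tails. A change of variables gives
\[
X_\pm=V_\pm\,\kappa'(1-\kappa')\int_1^\infty h^{-2},\qquad Y_\pm=\frac1{V_\pm}\int_1^\infty h^{-2}.
\]
By \eqref{eq:h}, $\sqrt{X_\pm Y_\pm}=(\pi-\gamma(\kappa'))/2$. The Cauchy--Schwarz inequality and (F2) now yield
\[
\sqrt{XY}+\pi-\gamma(\kappa')\le\sqrt{|Z|\,|Z^\circ|}\le\pi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sequp}]
The phantoms are consistent and do not depend on $\vec x$. Since $\tau_0>\sigma_0$ and $\tau_{n_r}<\sigma_N$, we have $p_0>-\infty$ and $p_{n_r}<\infty$. So the TRM is truthful.

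\textbf{Step 1: the number of queries.} The first round makes $N+1$ queries, so we may assume $t_0<t_N$. Consider an interval $[\sigma_{l-1},\sigma_l]$ of weight $T_l>0$.

The second round makes at most $\sqrt{T_l}$ queries in it. The weights of the resulting parts add up to $T_l/\lceil\sqrt{T_l}\,\rceil\le\sqrt{T_l}$. In a part of weight $T$, the third round makes at most $T$ queries and leaves only gaps of weight at most $1$. So the last two rounds make at most $2\sum_l\sqrt{T_l}$ queries in total.

Let $X_l=2\int_{\sigma_{l-1}}^{\sigma_l}V(Q_\nu(q))\,dq$ and $Y_l=\int_{t_{l-1}}^{t_l}V^{-2}$. If $T_l>0$, write $\langle\cdot\rangle$ for the average over $[t_{l-1},t_l]$. Chebyshev's integral inequality gives $\langle V\rangle\langle V^{-2}\rangle\ge\langle V^{-1}\rangle$. Since $Q_\nu$ is affine on $[\sigma_{l-1},\sigma_l]$,
\[
X_lY_l=2(\sigma_l-\sigma_{l-1})(t_l-t_{l-1})\langle V\rangle\langle V^{-2}\rangle
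\ge2(\sigma_l-\sigma_{l-1})\big(\psi(t_l)-\psi(t_{l-1})\big)=4\varepsilon T_l .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:santalo},
\[
2\sum_l\sqrt{T_l}\le\frac1{\sqrt\varepsilon}\Big(\sum_lX_l\Big)^{1/2}\Big(\sum_lY_l\Big)^{1/2}\le\frac{\gamma(\kappa')}{\sqrt\varepsilon}\le k-N-1 .
\]

\textbf{Step 2: comparing $\nu$ with $\mu$.} Let $\eta$ be the common spacing of the numbers $\ln\frac{\sigma_l}{1-\sigma_l}$. Then $\eta\le2\ln(2k^3)/\sqrt k$. Both $\sigma_l/\sigma_{l-1}$ and $(1-\sigma_{l-1})/(1-\sigma_l)$ are at most $e^\eta$.

Suppose that $t_0<t_N$. On $(t_{l-1},t_l)$, both $F$ and $F_\nu$ take values in $[\sigma_{l-1},\sigma_l]$. Hence, for $t\in[t_0,t_N]$,
\begin{equation}\label{eq:compare}
0<V(t)=\int_{t_0}^tF_\nu+\int_t^{t_N}(1-F_\nu)\le e^\eta\Big(\int_{t_0}^tF+\int_t^{t_N}(1-F)\Big)\le\frac{e^\eta}{n_u}\ESC(t).
\end{equation}

\textbf{Step 3: the ratio.} Suppose that $y$ is not optimal, and take $z$ and $j$ from Lemma~\ref{lem:local}.

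Assume first that $\tau_j$ lies in an outer gap. Since $\tau_j\in I$, we must have $\kappa'=1-k^{-3}<\kappa$. Then $g=n_uk^{-3}/2$ and $\gamma\ge\pi/2$. By Lemma~\ref{lem:local} and \eqref{eq:zeta}, the ratio is at most $1+2k^{-3}\le1+\varepsilon$.

Otherwise $t_0\le f_i<f_{i+1}\le t_N$. Let $\Psi=\psi(f_{i+1})-\psi(f_i)$. The gap has weight at most $1$, that is, $g\Psi\le2\varepsilon n_u$. In case (R), equations \eqref{eq:cost} and \eqref{eq:compare} give
\[
\ln\frac{\ESC(y)}{\ESC(z)}=\int_y^z\frac{n-2G(t)}{\ESC(t)}\,dt
\le\frac{e^\eta u}{n_u}\big(\psi(f_{i+1})-\psi(p_j)\big)
=\frac{e^\eta}{n_u}\,\frac{uv}{u+v}\,\Psi\le e^\eta\varepsilon ,
\]
where the last step uses $uv/(u+v)\le g/2$. In case (L) the same bound holds, because $v\,(\psi(p_j)-\psi(f_i))$ also equals $uv\Psi/(u+v)$.

Thus the SAR is at most $\exp(e^\eta\varepsilon)$. Since $\eta\to0$, $N=o(k)$ and $\gamma\le\pi$, this is $1+(1+o(1))\gamma^2/k^2$, uniformly in $n_r$ and $n_u$.
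\end{proof}

\subsection{Sequential Quantile Case: the Lower Bounds}

A \emph{box} is a rectangle $[q,q']\times[f,f']$ spanned by two consecutive known points of the graph of $Q$. A query in $(q,q')$, answered by a value in $[f,f']$, replaces the box by two boxes. Let $\beta(K)=\lfloor K^2/4\rfloor$.

\begin{lemma}\label{lem:box}
Given a box of area $S$ and a threshold $\vartheta>0$, an adversary can force at least $2\sqrt{S/\vartheta}-2$ queries in it before all resulting boxes have area at most $\vartheta$.
\end{lemma}

\begin{proof}
We show by induction on $K\ge1$ that if $S>\beta(K)\vartheta$, then $K-1$ queries can be forced. The lemma follows by taking $K=\lceil2\sqrt{S/\vartheta}\,\rceil-1$; it is trivial if this number is less than $1$.

The case $K=1$ is trivial. If $K\ge2$, then $S>\vartheta$, so a first query is needed. Suppose that it splits the width in proportions $\alpha$ and $1-\alpha$. We claim that there are integers $K_1,K_2\ge1$ with $K_1+K_2=K$ and
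\begin{equation}\label{eq:split}
\frac{\beta(K_1)}\alpha+\frac{\beta(K_2)}{1-\alpha}\le\beta(K).
\end{equation}
Given \eqref{eq:split}, the adversary can split the height so that the two new areas exceed $\beta(K_1)\vartheta$ and $\beta(K_2)\vartheta$. It then forces $1+(K_1-1)+(K_2-1)=K-1$ queries.

To prove the claim, let $p=\lfloor K/2\rfloor$, $r=\lfloor\alpha p\rfloor$ and $r'=p-1-r$. The left side of \eqref{eq:split} is convex in $\alpha$. So it suffices to check the endpoints of an interval containing $\alpha$, omitting terms with numerator zero. Recall that $\beta(2r+1)=r(r+1)$.

If $K=2p$, take $(K_1,K_2)=(2r+1,2r'+1)$. At $\frac rp$ the left side is at most $p(r+1)+pr'=p^2$. At $\frac{r+1}p$ it is at most $pr+p(r'+1)=p^2$.

If $K=2p+1$ and $\alpha\le\frac{r+1}{p+1}$, take $(K_1,K_2)=(2r+1,2r'+2)$, so that $\beta(K_2)=(p-r)^2$. At $\frac rp$ the left side is at most $p(r+1)+p(p-r)=p(p+1)$. At $\frac{r+1}{p+1}$ it equals $(p+1)r+(p+1)(p-r)=p(p+1)$.

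If $K=2p+1$ and $\alpha>\frac{r+1}{p+1}$, then $\frac{r'}p\le1-\alpha\le\frac{r'+1}{p+1}$. The previous case applies with the two sides exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seqlow}]
Fix $\kappa'\in(0,\kappa)$ and $c\in(0,1)$, and put $\varepsilon=(c\,\gamma(\kappa')/k)^2$. Let $\mu_*$ be the probability measure on $[-1,1]$ whose c.d.f.\ is $(1+h')/2$ on $[-1,1)$. It is symmetric. For $t\in[-1,1]$ we have $\int|x-t|\,d\mu_*(x)=h(t)$, since both sides have the same derivative and equal $1$ at $t=1$.

Let $N=\lceil\max\{\sqrt k,\ k\sqrt{k/n}\}\rceil$. Then $N\to\infty$, $N=o(k)$ and $nN/k^2\to\infty$. For $0\le l\le N$, put $t_l=-1+2l/N$ and $\sigma_l=(1+h'(t_l))/2\in I$.

\textbf{Step 1: a large box survives.} The adversary reveals that $Q(\sigma_l)=t_l$ for all $l$, that $Q=-1$ below $\sigma_0$, and that $Q=1$ above $\sigma_N$. Let $S_l$ be the area of the box $[\sigma_{l-1},\sigma_l]\times[t_{l-1},t_l]$. In this box the adversary answers as in Lemma~\ref{lem:box}, with threshold $\vartheta_l=2\varepsilon h(t_l)$.

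We have $S_l=(1+o(1))\frac12h''(t_l)(2/N)^2$ uniformly in $l$. By convergence of Riemann sums and \eqref{eq:h},
\[
\sum_{l=1}^N\Big(2\sqrt{S_l/\vartheta_l}-2\Big)=\frac{\gamma(\kappa')+o(1)}{\sqrt\varepsilon}-2N=\Big(\frac1c+o(1)\Big)k>k
\]
for large $k$. So after all queries, some initial box $l$ still contains a box $[q,q']\times[f,f']$ with
\[
(q'-q)(f'-f)>2\varepsilon h(t_l).
\]
Since $f'-f\le2/N$ and $h\ge\sqrt{1-\kappa'}$, we have
\[
g:=n_u(q'-q)\ge n_u\varepsilon N\sqrt{1-\kappa'}\to\infty .
\]

\textbf{Step 2: two indistinguishable instances.} Choose $\tau_j$ within $\frac1{2n_u}$ of $\frac{q+q'}2$. Then $s_\pm=\tau_j\pm\frac{g-2}{2n_u}$ both lie in $(q,q')$.

Define $Q_\pm=f$ on $(q,s_\pm]$ and $Q_\pm=f'$ on $(s_\pm,q']$. For every other final box, with base $[r,r']$, let $Q_\pm$ equal the upper value of that box on $(r,r']$. Outside $(\sigma_0,\sigma_N]$ use the revealed values. These two quantile functions agree with all the answers, and they are within $2/N$ of the quantile function of $\mu_*$.

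Let $j$ agents report $f$ and the others report $f'$. The queries do not depend on this choice, so the output is the same on both instances. On $(f,f')$ we have $G=\frac{n\pm(g-2)}2$. By Lemma~\ref{lem:pair}, on one of the instances the excess is at least
\[
\tfrac12(g-2)(f'-f)\ge(1-2/g)\,n_u\varepsilon\,h(t_l).
\]
On both instances,
\[
\OPT\le\ESC(t_l)\le n_uh(t_l)+2n/N=(1+o(1))\,n_uh(t_l).
\]
So the SAR is at least $1+(1-o(1))\varepsilon$, with an error term that does not depend on the mechanism. Finally, let $c\uparrow1$ and $\kappa'\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The claimed order is $\frac w{k(n+kn_u)}$. It is within a factor $2$ of $\min\{\frac w{kn},\frac\kappa{k^2}\}$.

\textbf{Upper bound.} Query the midpoints of $k$ equal parts of $I$. Every unresolved $j$ then has $\min\{u,v\}\le w/k\le n/2$. Hence
\[
\zeta_j\ge\max\Big\{\frac Au,\frac Bv\Big\}=\frac n{2\min\{u,v\}}-\frac12\ge\frac{kn}{4w},
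\]
and the IPM has SAR at most $1+\frac{4w}{kn}$.

Since $\gamma^2\le\pi^2\kappa$, Theorem~\ref{thm:sequp} gives SAR $1+O(\kappa/k^2)$ for all $k$ above an absolute constant $k_0$. For $k\le k_0$ the IPM already achieves this, because $\frac w{kn}\le k_0\kappa/k^2$. We use whichever mechanism has the better bound.

\textbf{Lower bound.} Let the SAR be $1+\rho$. Let $d$ be the largest odd integer not exceeding $m/(2k)$, so that $d\ge m/(6k)$. Take $2k$ disjoint blocks of $d$ consecutive relevant levels, with central levels $\sigma_1<\dots<\sigma_{2k}$. With $\delta=d/(2n_u)$, the windows $(\sigma_l-\delta,\sigma_l+\delta]$ are disjoint subsets of $(0,1]$.

Run the mechanism on $Q_0(q)=\sum_l\mathbf 1[q>\sigma_l-\delta]$. It makes at most $k$ queries, so some window $l$ is missed with probability at least $\frac12$. Obtain $Q_1$ by moving the $l$-th jump of $Q_0$ to $\sigma_l+\delta$. The two functions differ only on that window. Hence, with probability at least $\frac12$, the runs on $Q_0$ and $Q_1$ with the same coins coincide.

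Write $\sigma_l=\tau_j$. Let $j$ agents report $l-1$ and the others report $l$. On $(l-1,l)$, the two instances have $G=\frac{n\mp d}2$. Both optimal costs are at most $n_r+2kn_u$. Summing the two guarantees and applying Lemma~\ref{lem:pair} gives $2\rho(n_r+2kn_u)\ge d/2$. Therefore
\[
\rho\ge\frac m{24k(n_r+2kn_u)} .
\]
Since $m\ge\max\{2,w-1\}\ge2w/3$, the claim follows.
\end{proof}

\end{document}
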